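# Quasi-Leontief Games: Lattices of Efficient Nash Points and Domains of Existence

Claude

*Autonomous unpublished manuscript*

**Abstract:** The efficient points of a quasi-Leontief function form a chain. We ask what the efficient Nash points of a quasi-Leontief game form. Consider globally quasi-Leontief games with $n\geqslant 2$ players and real payoffs that are regular: strategy spaces and nonempty upper level sets have smallest elements, and payoffs attain their maxima. We prove that a subset of $\mathbb R^n$ is the set of efficient Nash payoffs of such a game if and only if it is closed under pairwise minima, it is a frame for the Pareto order, and no two of its points differ in exactly one coordinate. Up to isomorphism, these sets are the subframes of $[0,1]^{\lfloor n/2\rfloor}$. For individually quasi-Leontief games all three properties can fail. For these games, with continuous payoffs, we determine the finite families of compact topological semilattices on which a Nash point always exists.

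## 1 Introduction

Let $X_1,\dots,X_n$, $n\geqslant2$, be partially ordered sets and let $\mathcal G=(u_i,X_i)_{i\in[n]}$ be a game with payoff functions $u_i:\prod_jX_j\to\mathbb R$. A profile $x$ is a **Nash point** if each $x_i$ is a best reply to $x_{-i}$. It is an **efficient Nash point** if each $x_i$ is the smallest best reply to $x_{-i}$. We write $\boldsymbol{E}(\mathcal G)$ for the set of efficient Nash points and $\boldsymbol{L}(\mathcal G)\subset\mathbb R^n$ for the set of their payoff vectors.

A real function $u$ on a partially ordered set is **quasi-Leontief** if, for each value $\lambda$ of $u$, the set $\{u\geqslant\lambda\}$ has the form ${\uparrow}u^\sharp(\lambda)=\{x:x\geqslant u^\sharp(\lambda)\}$. It is **regular** if this holds whenever $\{u\geqslant\lambda\}$ is nonempty. A game is **globally quasi-Leontief** if each $u_i$ is quasi-Leontief on the product. It is **individually quasi-Leontief** if each $u_i$ is quasi-Leontief in each of the $n$ variables separately. These notions are due to Briec, Liang and Horvath [4, 5]. Their comprehensive constraint sets $S_i\subset X_i$ are covered by taking $S_i$ as the strategy space.

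The efficient points $u^\sharp(\lambda)$ of a single function form a chain [4]. For a globally quasi-Leontief game, Section 2 of [5] gives conditions for a given Nash point to be efficient, but does not describe the set of all such points. Which sets can occur?

Section 2 answers this question for regular games. Theorem 2.1.3 characterizes the sets $\boldsymbol L(\mathcal G)$ by three conditions. Theorem 2.2.1 shows that the single chain of [4] is replaced by $\nu$ chains, where $\nu\leqslant n/2$ is the largest number of disjoint cycles of dependence among the players.

Section 3 treats individually quasi-Leontief games, where this structure disappears and Nash points may fail to exist. Two unrelated sufficient conditions for existence appear in [5]: largest strategies, and path-connected order intervals. For continuous payoffs on compact semilattices, Theorem 3.1.2 replaces them by a necessary and sufficient condition.

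## 2 Globally quasi-Leontief games

A **regular game** is a globally quasi-Leontief game in which each $X_i$ has a smallest element $0$ and each $u_i$ is regular and attains its maximum. No topology is involved. Every globally quasi-Leontief game with continuous payoffs on compact topological semilattices is regular.

The **dependency graph** of $\mathcal G$ has an arc $i\to j$ when $j\neq i$ and $u_i$ depends on $x_j$. Cycles are directed and simple, so a cycle contains at least two players.

Let $\mathcal G$ be regular. Put $I_i=[u_i(0),\max u_i]$, fix a maximizer $z^i$ of $u_i$, and let $u_{i,j}(x_j)=u_i(z^i_{-j};x_j)$. For $\lambda\in I_i$ we have $z^i\geqslant u_i^\sharp(\lambda)$, and therefore
$$u_{i,j}(x_j)\geqslant\lambda\iff x_j\geqslant u_i^\sharp(\lambda)_j .\tag{2.1}$$
This gives the decomposition $u_i(x)=\min_ju_{i,j}(x_j)$ used in [5]. Define isotone maps
$$\xi_i:I_i\to X_i,\quad \xi_i(\lambda)=u_i^\sharp(\lambda)_i,\qquad\qquad f_{i,j}=u_{i,j}\circ\xi_j:I_j\to I_i .$$
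Let $F$ be the self-map of $\prod_iI_i$ given by
$$F_i(t)=\min_{j\neq i}f_{i,j}(t_j).\tag{2.2}$$

**Lemma 2.0.1** *For a regular game, $\boldsymbol L(\mathcal G)$ is the set of fixed points of $F$. The payoff map is an order isomorphism from $\boldsymbol E(\mathcal G)$ onto $\boldsymbol L(\mathcal G)$, with inverse $t\mapsto(\xi_i(t_i))_i$.*

*Proof:* The function $u_{i,i}$ takes the value $\max u_i$. Hence the best payoff against $x_{-i}$ is $t_i=\min_{j\neq i}u_{i,j}(x_j)$, and by (2.1) the best replies form the set ${\uparrow}\xi_i(t_i)$. So $x$ is an efficient Nash point with payoff vector $t$ if and only if, for all $i$,
$$t_i=\min_{j\ne i}u_{i,j}(x_j)\quad\text{and}\quad x_i=\xi_i(t_i).$$
This says that $t=F(t)$ and $x=(\xi_i(t_i))_i$. Both maps in the statement are isotone. $\Box$

By Tarski's Theorem [17], the fixed points of an isotone self-map of a complete lattice form a nonempty complete lattice. Thus $\boldsymbol L(\mathcal G)$ is a complete lattice. The same conclusion is known for the Nash points of games with complementarities, see Zhou [19] and Yu [18], and Echenique [9] for a refinement with two players. We are concerned with what can be said beyond it.

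Let $L\subset\mathbb R^n$. We call $p\in L$ a **threshold of player $j$** if, for all $r\in L$,
$$r\leqslant p\iff r_j\leqslant p_j .$$
The thresholds of a given player form a chain. The next lemma finds thresholds by following tight inequalities until they close up into a cycle, a device borrowed from max-plus spectral theory [2].

**Lemma 2.0.2** *Let $\mathcal G$ be regular and let $s,t\in L=\boldsymbol L(\mathcal G)$ with $t\not\leqslant s$. There are a point $p\in L$ and a cycle $C$ of the dependency graph such that $s\leqslant p$, $t\not\leqslant p$ and, for all $j\in C$ and $r\in L$,*
$$r\leqslant p\iff r_j\leqslant p_j\iff\xi_j(r_j)\leqslant\xi_j(p_j).\tag{2.3}$$

*Proof:* Let $J=\{i:s_i<t_i\}$, which is nonempty. For $i\in J$ choose $j\neq i$ with $s_i=f_{i,j}(s_j)$. Then
$$f_{i,j}(t_j)\geqslant t_i>f_{i,j}(s_j),$$
so $j\in J$ and $i\to j$ is an arc. Iterating this choice gives a cycle $C\subset J$ with $s_i=f_{i,j}(s_j)$ on each of its arcs.

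Consequently $F$ maps the box
$$Q=\Big\{r\in\prod\nolimits_iI_i:\ r_i\leqslant s_i\text{ for all }i\in C\Big\}$$
into itself. Let $p$ be the largest fixed point of $F$ in $Q$. Since $s\in Q$, we have $s\leqslant p$ and $p_i=s_i$ for $i\in C$. In particular $t\not\leqslant p$.

The implications from left to right in (2.3) are clear. Assume that $\xi_j(r_j)\leqslant\xi_j(p_j)$ and let $i\to j$ be the arc of $C$ ending at $j$. Then
$$r_i\leqslant u_{i,j}(\xi_j(r_j))\leqslant u_{i,j}(\xi_j(s_j))=s_i .$$
Repeating this step backwards around $C$ gives $r\in Q$. Hence $r\leqslant p$. $\Box$

### 2.1 The sets of efficient Nash payoffs

We write $\wedge$ for the coordinatewise minimum in $\mathbb R^n$. Consider the following conditions on a set $L\subset\mathbb R^n$.

**(E1)** If $s,t\in L$ then $s\wedge t\in L$.

**(E2)** For the induced order, $L$ is a **frame**: a nonempty complete lattice in which binary infima distribute over arbitrary suprema.

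**(E3)** No two points of $L$ differ in exactly one coordinate.

Suprema and infinite infima in $L$, written $\sup_L$ and $\inf_L$, need not be coordinatewise. The first step is to recover thresholds from these conditions alone.

**Lemma 2.1.1** *Assume (E1)–(E3) and let $s,t\in L$ with $t\not\leqslant s$. There is a point $p\in L$, with $s\leqslant p$ and $t\not\leqslant p$, which is a threshold of at least two players.*

*Proof:* Among the points $t'\in L$ with $t'\leqslant t$ and $t'\not\leqslant s$, choose one for which $J=\{i:t'_i>s_i\}$ has the fewest elements. The points $t'$ and $t'\wedge s$ of $L$ differ exactly on $J$, so $|J|\geqslant2$. Let
$$p=\sup\nolimits_L\{r\in L:r\wedge t'\leqslant s\}.$$
By (E2), $r\leqslant p$ if and only if $r\wedge t'\leqslant s$. Hence $s\leqslant p$ and $t'\not\leqslant p$, and so $t\not\leqslant p$.

For $r\in L$, the point $r\wedge t'$ exceeds $s$ exactly on the set $\{i\in J:r_i>s_i\}$. By the choice of $t'$, this set is either empty or equal to $J$. Therefore, for each $j\in J$, we have $r\leqslant p$ if and only if $r_j\leqslant s_j$. Taking $r=p$ gives $p_j=s_j$. So $p$ is a threshold of every $j\in J$. $\Box$

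Assume (E1)–(E3). Let $\bot$ and $\top$ be the smallest and largest elements of $L$, let $I_j=[\bot_j,\top_j]$, and let $P_j$ be the set of thresholds of $j$. Note that $\top\in P_j$. Define isotone maps
$$c_j:I_j\to L,\qquad c_j(\lambda)=\inf\nolimits_L\{p\in P_j:p_j\geqslant\lambda\}.$$

**Lemma 2.1.2** *Under (E1)–(E3), a point $t\in\prod_jI_j$ belongs to $L$ if and only if*
$$t_i=\min_{j\neq i}c_j(t_j)_i\quad\text{for all }i\in[n].\tag{2.4}$$

*Proof:* By the definition of a threshold,
$$c_j(r_j)=\inf\nolimits_L\{p\in P_j:p\geqslant r\}\geqslant r\quad\text{for all }r\in L.\tag{2.5}$$
Put $r^i=\bigwedge_{j\neq i}c_j(t_j)$. This point belongs to $L$, and (2.4) says that $t_i=r^i_i$.

Let $t\in L$. By (2.5), $r^i\geqslant t$. If $r^i\not\leqslant t$, Lemma 2.1.1 gives a point $p\geqslant t$, with $r^i\not\leqslant p$, which is a threshold of two players. One of them is a player $j\neq i$. Then $r^i\leqslant c_j(t_j)\leqslant p$, a contradiction. So $r^i=t$ and (2.4) holds.

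Conversely, assume (2.4). By (2.5), $c_i(t_i)=c_i(r^i_i)\geqslant r^i$. Hence $r^i=\bigwedge_{j\in[n]}c_j(t_j)$, which does not depend on $i$. The $i$-th coordinate of this point of $L$ is $t_i$ for every $i$, so the point is $t$. $\Box$

We will use the following consequence of Debreu's Gap Lemma [7]. A chain that admits a strictly increasing real function admits one that is continuous for the order topology. After normalization this gives:

**(D)** *A complete chain $K$ that is order isomorphic to a subset of $\mathbb R$ admits a strictly increasing map $h:K\to[0,1]$ which preserves suprema and sends $\min K$ to $0$.*

This applies to every complete chain in $\mathbb R^n$, since the sum of the coordinates is strictly increasing on it.

**Theorem 2.1.3** *A set $L\subset\mathbb R^n$, $n\geqslant 2$, is the set of efficient Nash payoffs of a regular game if and only if it satisfies (E1), (E2) and (E3). In that case the game can be chosen with $X_i=[0,1]$ for all $i$ and with upper semicontinuous payoffs. If $L$ is finite, the payoffs can be chosen continuous.*

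*Proof:* *Necessity.* Let $L=\boldsymbol L(\mathcal G)$. The map $F$ preserves $\wedge$, which gives (E1). In Lemma 2.0.2 we have $s_j\leqslant p_j<t_j$ for all $j\in C$, which gives (E3).

We already know that $L$ is a complete lattice. Let $r\in L$ and $S\subset L$, and put
$$t=r\wedge\sup\nolimits_LS,\qquad s=\sup\nolimits_L\{r\wedge s':s'\in S\}.$$
Clearly $s\leqslant t$. Suppose that $t\not\leqslant s$, and take $p$ and $j\in C$ from Lemma 2.0.2. Since $t\not\leqslant p$ and $t\leqslant r$, we have $r_j>p_j$. For $s'\in S$, the inequality $r\wedge s'\leqslant p$ then forces $s'_j\leqslant p_j$, that is $s'\leqslant p$. Hence $t\leqslant\sup_LS\leqslant p$, a contradiction. This proves (E2).

*Sufficiency.* For $\lambda\in I_j$, let $g_j(\lambda)\in\mathbb R^n$ be the vector $c_j(\lambda)$ with its $j$-th coordinate replaced by $\lambda$. Let $X_j$ be the set of coordinatewise infima of nonempty subsets of the chain $g_j(I_j)$. Then $X_j$ is a chain, it is closed under nonempty coordinatewise infima, and it has a largest element. Define
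$$u_i(x)=\min_{j\in[n]}(x_j)_i .$$
Thus each player proposes a payoff vector and the outcome is the infimum of the proposals. Each $u_i$ is isotone and attains its maximum. Its upper level sets are closed under nonempty infima, so the game is regular.

The best payoff against $x_{-i}$ is $t_i=\min_{j\neq i}(x_j)_i\in I_i$. The best replies are the points of $X_i$ whose $i$-th coordinate is at least $t_i$. Each of these is an infimum of points $g_i(\lambda)$ with $\lambda\geqslant t_i$, so the smallest one is $g_i(t_i)$. The efficient Nash points are therefore the profiles $(g_i(t_i))_i$ where $t$ solves (2.4), and $t$ is the corresponding payoff vector. By Lemma 2.1.2, $\boldsymbol L(\mathcal G)=L$.

To move the game to the unit interval, take $h_j:X_j\to[0,1]$ from (D) and put
$$\rho_j(y)=\max\{x\in X_j:h_j(x)\leqslant y\}.$$
Then $\rho_j\circ h_j$ is the identity, and $\rho_j(y)\geqslant x$ if and only if $y\geqslant h_j(x)$. The nonempty upper level sets of the payoffs $u_i(\rho_1(y_1),\dots,\rho_n(y_n))$ are thus closed boxes ${\uparrow}y$. So these payoffs are regular and upper semicontinuous. The smallest best replies are the images under the $h_i$ of the previous ones, and the efficient Nash payoffs are unchanged.

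Finally, let $L$ be finite. Then $c_j$ is a left continuous step function. Take instead for $X_j$ the union of $g_j(I_j)$ and of the segments from $g_j(\lambda)$ to $g_j(\lambda+)$ at the jumps. This is an increasing polygonal arc, or a single point, and $g_j(\lambda)$ is still its smallest point with $j$-th coordinate at least $\lambda$. The argument above applies, and a continuous isotone parametrization of each $X_j$ by $[0,1]$ gives continuous payoffs. $\Box$

We do not determine which infinite sets $L$ can be obtained with continuous payoffs.

Here is an example with five players and $X_i=[0,1]$. Let
$$u_1=u_2=\min\{x_1,x_2\},\quad u_3=u_4=\min\{x_3,x_4\},\quad u_5=\min\{x_1,x_3,x_5\}.$$
Then $\boldsymbol L(\mathcal G)=\{(a,a,b,b,\min\{a,b\}):a,b\in[0,1]\}$. In this lattice the supremum of $(1,1,0,0,0)$ and $(0,0,1,1,0)$ is $(1,1,1,1,1)$. So $\boldsymbol L(\mathcal G)$ need not be a sublattice of $\mathbb R^n$, and its distributivity is not inherited from $\mathbb R^n$.

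### 2.2 The size of the set of efficient Nash points

By a **subframe** of $[0,1]^k$ we mean a subset that contains the origin and is closed under pairwise minima and under arbitrary nonempty coordinatewise suprema. We use Dilworth's Theorem [8]: a partially ordered set, finite or not, whose antichains have at most $\nu<\infty$ elements is a union of $\nu$ chains.

**Theorem 2.2.1** *Let $\mathcal G$ be a regular game and let $\nu$ be the largest number of pairwise vertex-disjoint cycles in its dependency graph. If $\nu=0$, there is exactly one efficient Nash point. If $\nu\geqslant1$, then:*

*(1) there are chains $K_1,\dots,K_\nu$ in $\mathbb R^n$ such that $\boldsymbol L(\mathcal G)=\{t^1\wedge\dots\wedge t^\nu:t^k\in K_k\}$;*

*(2) $\boldsymbol E(\mathcal G)$ is order isomorphic to a subframe of $[0,1]^\nu$.*

*Proof:* Let $L=\boldsymbol L(\mathcal G)$. The case $\nu=0$ follows from Lemma 2.0.2.

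Let $P$ be the set of points of $L$ that are thresholds of all the players of some cycle. Two thresholds of the same player are comparable, so incomparable points of $P$ have disjoint cycles. By Dilworth's Theorem, $P$ is a union of chains $P^1,\dots,P^\nu$. Put
$$\pi_k(t)=\inf\nolimits_L\{p\in P^k:p\geqslant t\},\qquad K_k=\pi_k(L).$$
As $t$ varies, the sets $\{p\in P^k:p\geqslant t\}$ are nested, so $K_k$ is a chain. Lemma 2.0.2 gives
$$t=\pi_1(t)\wedge\dots\wedge\pi_\nu(t)\quad\text{for all }t\in L.\tag{2.6}$$
Together with (E1), this proves (1).

The map $\pi_k$ is a closure operator on $L$. Hence $K_k$ is complete and $\pi_k:L\to K_k$ preserves all suprema. A threshold lies above $s\wedge t$ only if it lies above $s$ or above $t$, so $\pi_k$ also preserves $\wedge$. Take $h_k:K_k\to[0,1]$ from (D). The map $(h_k\circ\pi_k)_k$ preserves $\wedge$ and all suprema, and by (2.6) it is an order embedding. This proves (2). $\Box$

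The number $\nu$ cannot be lowered. Given $\nu$ disjoint cycles, take $X_i=[0,1]$, let $u_i=\min\{x_i,x_j\}$ for each of their arcs $i\to j$, and let $u_i=x_i$ for the other players. Then $\boldsymbol E(\mathcal G)$ is isomorphic to $[0,1]^\nu$, which does not embed in a product of fewer than $\nu$ chains.

**Corollary 2.2.2** *A partially ordered set is isomorphic to $\boldsymbol E(\mathcal G)$ for some regular game with $n$ players if and only if it is isomorphic to a subframe of $[0,1]^{\lfloor n/2\rfloor}$.*

*Proof:* Necessity follows from $\nu\leqslant\lfloor n/2\rfloor$. Conversely, given a subframe, write each coordinate twice and add a zero coordinate if $n$ is odd. The resulting subset of $\mathbb R^n$ satisfies (E1)–(E3). $\Box$

In particular, the efficient Nash points of a regular game with two or three players form a chain.

Now let $M$ be a finite distributive lattice with at least two elements, and let $w$ be the largest size of an antichain of its join-irreducible elements. By [8], $M$ is a sublattice of a product of $w$ chains and of no fewer. So the least number of players needed to realize $M$ by a regular game is exactly $2w$. This is an analogue of Blair's Theorem [3] that every finite distributive lattice is a lattice of stable matchings.

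For the next result we need Shearer's inequality [6]. Let $\mathcal F$ be a family of subsets of a finite set, and let the subsets $A_1,\dots,A_n$ cover each element at least $g$ times. Then $|\mathcal F|^g\leqslant\prod_j|\{S\cap A_j:S\in\mathcal F\}|$.

**Corollary 2.2.3** *Let $\mathcal G$ be a regular game with finite strategy spaces, in which every cycle of the dependency graph has at least $g$ players. Then*
$$|\boldsymbol E(\mathcal G)|^g\leqslant\prod\nolimits_j|X_j| .$$
*In particular, the number of efficient Nash points is at most the square root of the number of profiles.*

*Proof:* Let $P'$ be the set of points $p$ produced by Lemma 2.0.2, each with a chosen cycle $C_p$ satisfying (2.3). The sets $A_j=\{p\in P':j\in C_p\}$ cover each point of $P'$ at least $g$ times. The sets $S(t)=\{p\in P':t\leqslant p\}$, for $t\in\boldsymbol L(\mathcal G)$, are pairwise distinct. By (2.3), $S(t)\cap A_j$ depends only on the strategy $\xi_j(t_j)\in X_j$. Now apply Shearer's inequality. One can always take $g=2$. $\Box$

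Equality holds in the example following Theorem 2.2.1 when $[0,1]$ is replaced by a finite chain and the players are partitioned into cycles of length $g$.

When all variables take two values, (2.2) is a conjunctive Boolean network. For these networks the fixed points are described in [13], and a bound of order $2^{n/2}$ is proved in [1]. When the $f_{i,j}$ are translations, the fixed points are described by the critical cycles of max-plus algebra [2]. The results above allow arbitrary isotone $f_{i,j}$. Isotonicity of $F$ alone would not be enough: an isotone Boolean network without loops can have at least $\frac1n\binom{n}{\lfloor n/2\rfloor}$ fixed points [10].

## 3 Individually quasi-Leontief games

Conditions (E1)–(E3) can all fail for individually quasi-Leontief games. Let $L\subset\mathbb R^n$ be any set with a point $b$ that is strictly smaller, in every coordinate, than all its other points. Let each $X_i$ be the set $L$, ordered so that $b$ is smallest and the other points are pairwise incomparable. Let the payoff vector be $t$ if all players choose $t$, and $b$ otherwise. This game is individually quasi-Leontief. Its efficient Nash points are the profiles $(t,\dots,t)$, so $\boldsymbol L(\mathcal G)=L$. We therefore turn to the question of when the set of Nash points can be empty.

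A **compact semilattice** is a nonempty compact Hausdorff inf-semilattice in which $\wedge$ is continuous. We use the following standard facts [11, Chapter VI].

**(S1)** Every point lies below a maximal element, and every nonempty closed set has a minimal element. Hence a nonempty closed subsemilattice has a smallest element.

**(S2)** If a compact semilattice is metrizable and connected, every point is joined to the smallest element by a path. This is a case of Koch's Arc Theorem [14].

Quasi-Leontief functions on a semilattice preserve $\wedge$ [4]. Conversely, by (S1), a continuous real function on a compact semilattice that preserves $\wedge$ is quasi-Leontief. In the rest of this section, a **game** is an individually quasi-Leontief game with jointly continuous payoffs on compact semilattices.

We will pass to quotients as follows. Let $\rho_j:X_j\to Y_j$ be continuous surjective homomorphisms of compact semilattices, and let $\rho=\prod_j\rho_j$. A game on the $Y_j$ pulls back to a game on the $X_j$. A game on the $X_j$ whose payoffs are constant on the fibres of $\rho$ descends to the $Y_j$, because $\rho$ is a quotient map. In both cases, $x$ is a Nash point if and only if $\rho(x)$ is one.

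We say that a compact semilattice is **top-connected** if the order interval $[p\wedge q,p]$ is connected for all *maximal* elements $p$ and $q$. This holds if there is a largest element. It also holds if all intervals are path-connected, which is the hypothesis of Horvath and Llinares Ciscar [12] and of Luo [16], from whose theorem existence is deduced in [5]. The next two proofs adapt their method of mapping a simplex into the semilattice.

**Lemma 3.0.1** *Let $X$ be a metrizable top-connected compact semilattice, $P$ a nonempty finite set of maximal elements, and $\Sigma(P)$ the simplex of probability vectors on $P$. There is a continuous map $\gamma:\Sigma(P)\to X$ such that $\gamma(\mu)\geqslant\bigwedge\{p:\mu_p>0\}$ for all $\mu$.*

*Proof:* For $p,q\in P$, (S2) gives a path $\alpha_{pq}:[0,1]\to[p\wedge q,p]$ from $p$ to $p\wedge q$. Put $w_p=\mu_p/\max_q\mu_q$ and
$$\gamma(\mu)=\bigwedge\big\{\alpha_{pq}(\min\{2w_p-1,\,2w_q\}):\ p,q\in P,\ w_p\geqslant\tfrac12\big\}.$$
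The term with indices $p,q$ lies above $p\wedge q$, and it equals $p$ if $w_q=0$. This gives the inequality.

If $w_p=\frac12$, all terms with first index $p$ equal $p$. Choose $r$ with $w_r=1$. The term with indices $r,p$ equals $r\wedge p$, so the terms with first index $p$ can be omitted. Hence, for each $Q\subset P$, on the closed set where $w_p\geqslant\frac12$ for $p\in Q$ and $w_p\leqslant\frac12$ for $p\notin Q$, the map $\gamma$ is the infimum of the continuous terms with first index in $Q$. These finitely many closed sets cover $\Sigma(P)$, so $\gamma$ is continuous. $\Box$

**Proposition 3.0.2** *Every game on top-connected compact semilattices has a Nash point.*

*Proof:* We first reduce to the metrizable case. Let $\rho_j$ send $x_j$ to the $n$ functions $u_i(\,\cdot\,;x_j)$ in $C(\prod_{k\neq j}X_k)$. This map preserves $\wedge$ and is continuous for the uniform norm, so its image $Y_j$ is a metrizable compact semilattice. Changing one variable at a time shows that the payoffs are constant on the fibres of $\prod_j\rho_j$.

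Two maximal elements $p',q'$ of $Y_j$ are images of maximal elements $p,q$ of $X_j$. The set $K=\rho_j([p\wedge q,p])$ is a connected subset of $[p'\wedge q',p']$ containing both endpoints. Each point $z$ of this interval is joined to $p'\wedge q'$, within the interval, by the connected set $K\wedge z$. So $Y_j$ is top-connected, and we may assume that the $X_j$ are metrizable.

Fix $\varepsilon>0$ and let $v_i(x)=\max_zu_i(x_{-i};z)$, which is continuous. For a maximal element $p$ of $X_i$, put
$$\varphi_{i,p}(x)=\max\{0,\ u_i(x_{-i};p)-v_i(x)+\varepsilon\}.$$
Against each $x_{-i}$ some maximal element is a best reply. By compactness, there is a finite set $P_i$ of maximal elements with $\sum_{p\in P_i}\varphi_{i,p}>0$ everywhere. Normalizing gives a continuous map $\varphi:\prod_iX_i\to\prod_i\Sigma(P_i)$.

Let $\gamma$ be the product of the maps given by Lemma 3.0.1. By Brouwer's Theorem, $\varphi\circ\gamma$ has a fixed point $\mu$. For $x=\gamma(\mu)$ and every $i$,
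$$u_i(x)\geqslant\min\{u_i(x_{-i};p):p\in P_i,\ \varphi_{i,p}(x)>0\}>v_i(x)-\varepsilon .$$
A cluster point of these profiles as $\varepsilon\to0$ is a Nash point. $\Box$

### 3.1 The strategy spaces on which Nash points always exist

For a compact semilattice $X$, let $A$ be the set of continuous homomorphisms $X\to[0,1]$, and let $X^\flat$ be the image of $X$ in $[0,1]^A$ under evaluation. If $X$ is a **Lawson semilattice**, that is, if each point has a neighbourhood base of subsemilattices, then $A$ separates points [15] and $X^\flat$ is isomorphic to $X$. This is the case for every compact subsemilattice of $\mathbb R^m$.

The next lemma shows that a failure of top-connectedness can be used to force a player into a choice between two separated alternatives.

**Lemma 3.1.1** *Let $X$ be a nonempty closed subsemilattice of $[0,1]^A$ with no largest element. There are continuous homomorphisms $\theta:X\to[0,1]$ and $h_s:X\to\mathbb R$, $s\in[0,1]$, such that:*

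*(1) $|h_s-h_{s'}|\leqslant2|s-s'|$ for all $s,s'$;*

*(2) $\theta=1$ on $\arg\max h_0$ and $\theta=0$ on $\arg\max h_1$.*

*If $X$ is not top-connected, one can also require that:*

*(3) for every $s$, the values of $\theta$ on $\arg\max h_s$ lie in $\{0,1\}$.*

*Proof:* By (S1) there are distinct maximal elements $p,q$, and $p_a>q_a$ for some $a\in A$. A suitable continuous nondecreasing function of $x_a$ is a homomorphism $\theta$ equal to $1$ near $p$ and to $0$ near $q$.

If $X$ is not top-connected, we choose $p$, $q$ and $\theta$ more carefully. Take maximal elements $p,q$ for which $[p\wedge q,p]$ is disconnected. Let $U$ be a nonempty subset of this interval that is relatively open and closed and does not contain $p\wedge q$. Let $k$ be a minimal element of $U$ and let $Z={\uparrow}(p\wedge q)$.

For $z\in Z$, the point $z\wedge k$ lies in the interval, and it belongs to $U$ if and only if $z\geqslant k$. So ${\uparrow}k$ is open and closed in $Z$. It contains $p$ and not $q$. Since $Z\setminus{\uparrow}k$ is compact, there are a finite set $A_0\subset A$ and $\eta>0$ such that the homomorphism
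$$\chi(x)=\min\{0,\ \min_{a\in A_0}(x_a-k_a)\}$$
is at most $-\eta$ on $Z\setminus{\uparrow}k$. It vanishes on ${\uparrow}k$. Let $\theta=\psi\circ\chi$, where $\psi$ is continuous and nondecreasing, equal to $0$ below $-2\eta/3$ and to $1$ above $-\eta/3$. Again $\theta=1$ near $p$ and $\theta=0$ near $q$. Moreover, $\theta$ takes only the values $0$ and $1$ on a neighbourhood of $Z$.

For $z\in[0,1]^A$ and a nonempty finite set $B\subset A$, let
$$N_B(z)=\{x\in X:x_a\geqslant z_a\text{ for all }a\in B\}.$$
As $B$ increases, the closed sets $N_B(p)$, $N_B(q)$ and $N_B(p\wedge q)$ decrease to $\{p\}$, $\{q\}$ and ${\uparrow}(p\wedge q)$. By compactness we can fix $B$ such that $\theta=1$ on $N_B(p)$ and $\theta=0$ on $N_B(q)$. If $X$ is not top-connected, we also arrange that $\theta\in\{0,1\}$ on $N_B(p\wedge q)$.

Let $z(s)\in[0,1]^A$ move affinely from $p$ to $p\wedge q$ on $[0,\frac12]$, and from $p\wedge q$ to $q$ on $[\frac12,1]$. Put
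$$h_s(x)=\min\{0,\ \min_{a\in B}(x_a-z(s)_a)\}.$$
Property (1) is clear. Since $z(s)\leqslant p$ or $z(s)\leqslant q$, the maximum of $h_s$ on $X$ is $0$. Therefore $\arg\max h_s=N_B(z(s))\subset N_B(p\wedge q)$, which gives (2) and (3). $\Box$

**Theorem 3.1.2** *Let $X_1,\dots,X_n$ be compact semilattices. Every individually quasi-Leontief game with continuous payoffs on these spaces has a Nash point if and only if one of the following conditions holds:*

*(a) at most one of the $X_i^\flat$ has no largest element;*

*(b) all the $X_i^\flat$ are top-connected.*

*For Lawson semilattices, $X_i^\flat$ can be replaced by $X_i$.*

*Proof:* Up to an increasing affine rescaling, each partial function of a payoff is a continuous homomorphism into $[0,1]$. So every game descends to the $X_i^\flat$, and we may assume that $X_i=X_i^\flat$.

Under (a), let $n-1$ players choose their largest strategies and let the remaining player choose a best reply. This is a Nash point. Under (b), apply Proposition 3.0.2.

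Suppose that both conditions fail. After renumbering, $X_1$ is not top-connected, and hence has no largest element, and $X_2$ has no largest element. Lemma 3.1.1 gives $\theta,h_s$ on $X_1$ satisfying (1)–(3), and $\theta',h'_s$ on $X_2$ satisfying (1) and (2). Let
$$u_1(x)=h_{\theta'(x_2)}(x_1)+2\theta'(x_2),\qquad u_2(x)=h'_{1-\theta(x_1)}(x_2)+2\theta(x_1),$$
and let $u_i=0$ for $i>2$. These functions are continuous. By (1), $u_1$ is a nondecreasing function of $\theta'(x_2)$ for fixed $x_1$, and $u_2$ is a nondecreasing function of $\theta(x_1)$ for fixed $x_2$. So each payoff preserves $\wedge$ in each variable, and the game is individually quasi-Leontief.

Suppose that $x$ is a Nash point. By (3), $\theta(x_1)\in\{0,1\}$. Property (2) for player 2 then gives $\theta'(x_2)=\theta(x_1)$. Property (2) for player 1 gives $\theta(x_1)=1-\theta'(x_2)$. These relations are incompatible. $\Box$

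**Corollary 3.1.3** *For a nonempty compact subsemilattice $X$ of $\mathbb R^m$, the following statements are equivalent:*

*(1) every game with two players, both with strategy space $X$, has a Nash point;*

*(2) every game with finitely many players, all with strategy space $X$, has a Nash point;*

*(3) $[p\wedge q,p]$ is connected for all maximal elements $p,q$ of $X$.*

*Proof:* When all strategy spaces equal $X$ and $n\geqslant2$, condition (a) says that $X$ has a largest element. This implies (b). $\Box$

**A final remark:** The topology of a strategy space does not by itself decide whether Nash points always exist. In $\mathbb R^3$, let $X$ be the union of the segments from the origin to the three unit vectors. Let $Y$ be the union of the segments from the origin to $(1,0,0)$, $p=(1,1,0)$ and $q=(1,0,1)$. Both are compact subsemilattices, and they are homeomorphic trees, hence absolute retracts. The space $X$ is top-connected, so every game on it has a Nash point. In $Y$, the points $p$ and $q$ are maximal and $[p\wedge q,p]$ consists of two points, so some two-player game on $Y$ has none.

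## References

[1] J. Aracena, J. Demongeot, E. Goles, Fixed points and maximal independent sets in AND–OR networks, *Discrete Appl. Math.* 138 (2004).

[2] F. Baccelli, G. Cohen, G. J. Olsder, J.-P. Quadrat, *Synchronization and Linearity*, Wiley, 1992.

[3] C. Blair, Every finite distributive lattice is a set of stable matchings, *J. Combin. Theory Ser. A* 37 (1984).

[4] W. Briec, Q. Liang, C. Horvath, Quasi-Leontief utility functions on partially ordered sets I: efficient points, arXiv:1102.2710.

[5] W. Briec, Q. Liang, C. Horvath, Quasi-Leontief utility functions on partially ordered sets II: Nash equilibria, arXiv:1102.2716.

[6] F. R. K. Chung, R. L. Graham, P. Frankl, J. B. Shearer, Some intersection theorems for ordered sets and graphs, *J. Combin. Theory Ser. A* 43 (1986).

[7] G. Debreu, Continuity properties of Paretian utility, *Internat. Econom. Rev.* 5 (1964).

[8] R. P. Dilworth, A decomposition theorem for partially ordered sets, *Ann. of Math.* 51 (1950).

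[9] F. Echenique, The equilibrium set of two-player games with complementarities is a sublattice, *Econom. Theory* 22 (2003).

[10] M. Gadouleau, A. Richard, S. Riis, Fixed points of Boolean networks, guessing graphs, and coding theory, *SIAM J. Discrete Math.* 29 (2015).

[11] G. Gierz, K. H. Hofmann, K. Keimel, J. D. Lawson, M. Mislove, D. S. Scott, *Continuous Lattices and Domains*, Cambridge University Press, 2003.

[12] C. D. Horvath, J. V. Llinares Ciscar, Maximal elements and fixed points for binary relations on topological ordered spaces, *J. Math. Econom.* 25 (1996).

[13] A. S. Jarrah, R. Laubenbacher, A. Veliz-Cuba, The dynamics of conjunctive and disjunctive Boolean network models, *Bull. Math. Biol.* 72 (2010).

[14] R. J. Koch, Arcs in partially ordered spaces, *Pacific J. Math.* 9 (1959).

[15] J. D. Lawson, Topological semilattices with small semilattices, *J. London Math. Soc.* (2) 1 (1969).

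[16] Q. Luo, KKM and Nash equilibria type theorems in topological ordered spaces, *J. Math. Anal. Appl.* 264 (2001).

[17] A. Tarski, A lattice-theoretical fixpoint theorem and its applications, *Pacific J. Math.* 5 (1955).

[18] L. Yu, Nash equilibria of quasisupermodular games, arXiv:2406.13783.

[19] L. Zhou, The set of Nash equilibria of a supermodular game is a complete lattice, *Games Econom. Behav.* 7 (1994).
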